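# Near-Optimal Seeds for Elliptic Stochastic Differential Equations and Their Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient gradient methods for stochastic differential equations (SDEs) regenerate their noise from a short seed, but are analyzed as if the noise were truly random. We remove this idealization for uniformly elliptic SDEs with bounded diffusion and three bounded derivatives. For the Euler–Maruyama scheme with $L$ steps in dimension $d$, we construct a generator with $O(qd\log L\,(\log\log L)^2)$ seed bits and polylogarithmic-time access to each increment. For all large $L$, it reproduces expectations of bounded Lipschitz functions of the state at any one time to within $L^{-q}$. For bounded smooth losses, clipped pathwise gradients have bias at most $L^{-q}$. The generator does not depend on the coefficients and needs no cryptographic assumption. Its seed length is optimal up to the factor $(\log\log L)^2$.

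## 1. Introduction

The stochastic adjoint of Li et al. (2019) differentiates an SDE by solving it once in each time direction. Both solves must see the same noise, so the noise is recomputed from a seed. The memory bound rests on the seed being short, while the convergence theorem concerns genuine Brownian motion. The two are connected only by trust in a pseudorandom number generator.

We ask how many random bits are needed for the loss and its gradient to be provably correct. A finite-precision solver with $L$ steps is a small-space computation, so the generators of Nisan (1992) and Impagliazzo et al. (1994) give $O(d\log^2L)$ bits at inverse-polynomial error. That is the size of $\log L$ stored states, which is already the memory used by recursive checkpointing (Griewank, 1992). We know of no better explicit bound for nonlinear equations of finite smoothness.

We reduce the seed to the size of $O((\log\log L)^2)$ states for uniformly elliptic equations with bounded diffusion and three bounded derivatives. The size of one state is necessary. The noise may be multiplicative and non-commutative, and no contraction or mixing is assumed. Table 1 in Appendix A compares the bounds.

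The main step is a structural theorem. On a short time interval, *any* noise that passes all linear tests becomes indistinguishable from Brownian motion to the solver, once $O(\log\log L)$ independent copies are added with doubly exponentially decreasing amplitudes.

## 2. Background

Notation and pathwise estimates are collected in Appendix B.

### 2.1. Solvers and Pathwise Gradients

Consider the Itô SDE $dZ_t=b(t,Z_t,\theta)\,dt+\sigma(t,Z_t,\theta)\,dW_t$ on $[0,1]$, with $Z_0=z_0\in\mathbb R^d$ and $m$-dimensional noise. For a power of two $L$, the Euler–Maruyama scheme is

$$X_{i+1}=X_i+b(i/L,X_i,\theta)/L+\sigma(i/L,X_i,\theta)\,\Delta w_i,\qquad X_0=z_0. \tag{1}$$

We write $X$ when the $\Delta w_i$ are independent $N(0,I/L)$ vectors, and $\hat X$ when they come from a generator with a uniform seed.

We take $\theta$ scalar and evaluate at $\theta=0$. A vector of parameters is treated one coordinate at a time, and derivatives in $z_0$ are obtained by translating the state.

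**Assumption 2.1:** The coefficients are $C^3$ in $(t,x,\theta)$, with derivatives of orders one to three bounded by $K$. Moreover $|z_0|,\ |b(0,0,0)|,\ |\sigma|\le K$ and $\sigma\sigma^\top\succeq I/K$.

The drift may therefore grow linearly.

### 2.2. Pseudorandom Generators

A *branching program* of width $W$ reads $N$ symbols once, in order. It keeps one of $W$ states between symbols, and its transition rules are arbitrary.

**Theorem 2.2 (Impagliazzo et al., 1994):** For all $s_0,N,W$ and $\gamma>0$ there is a generator with $s_0+O(\log N\log(NW/\gamma))$ seed bits that outputs $N$ symbols of $s_0$ bits. Using it in place of independent uniform symbols changes the acceptance probability of any width-$W$ program by at most $\gamma$. Each symbol is computable in time polynomial, and space linear, in the seed length.

We call this the INW generator. We call a random vector $\xi$ *$\eta$-Gaussian* if

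$$\sup_\kappa\big|\mathbb Ee^{\mathrm i\langle\kappa,\xi\rangle}-e^{-|\kappa|^2/2}\big|\le\eta .$$

## 3. Sensitivities from a Short Seed

Let clip denote projection onto $[-L^2,L^2]$.

**Theorem 3.1:** There are an absolute constant $C_0$ and an explicit generator of increments $\Delta w_0,\dots,\Delta w_{L-1}$, depending only on $d,m,L$ and an integer $q\ge1$, such that the following hold for every $K$ and all $L\ge L_0(d,m,q,K)$.

(i) The seed has at most $C_0\,qd\log L\,(\log\log L)^2$ bits. Any coordinate of any increment is computable within the same workspace bound, in $(\log L)^{C_0}$ bit operations.

(ii) For every SDE satisfying Assumption 2.1, every $k\le L$, and every 1-Lipschitz $f$ with $|f|\le1$,

$$|\mathbb Ef(\hat X_k)-\mathbb Ef(X_k)|\le L^{-q}.$$

(iii) For the same SDEs and $k$, and every $C^2$ function $f(x,\theta)$ whose derivatives of orders zero to two are bounded by 1,

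$$\Big|\mathbb E\,\mathrm{clip}\Big(\frac{d}{d\theta}f(\hat X_k,\theta)\Big)-\frac{d}{d\theta}\mathbb Ef(X_k,\theta)\Big|\le L^{-q}.$$

The factor $qd\log L$ cannot be improved.

**Proposition 3.2:** Let $m\ge d$ and $L^q\ge4$. Any generator satisfying (ii) for $b=0$, $\sigma=(I_d,0)$ and $z_0=0$ has at least $qd\log_2L-2d-1$ seed bits.

Theorem 3.1 gives an adjoint method whose memory bound includes all of its randomness.

**Corollary 3.3:** Let there be $p$ parameters, with the hypotheses of Theorem 3.1(iii) holding for each. Suppose the coefficients, the loss and their vector-Jacobian products can be evaluated to $O(q\log L)$ bits. For $L\ge L_0$, one forward and one backward sweep estimate $\nabla_\theta\mathbb Ef(X_L,\theta)$ with bias at most $2L^{-q}$ in each coordinate. They use $O(qL)$ evaluations. Apart from the workspace of these evaluations, they use $O(p+m+d(\log\log L)^2)$ words of $O(q\log L)$ bits, including the seed.

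The proofs are in Appendix G.

## 4. Layered Brownian Generator

Set

$$\varepsilon=L^{-2q-16},\qquad \Lambda=\log(1/\varepsilon),\qquad \eta=\varepsilon^{15d}.$$

Let $N$ be the power of two in $[\Lambda^{40},2\Lambda^{40})$. Divide time into $N$ blocks of duration $\tau=1/N$, each with $n=L/N$ steps. Define

$$a_0=\sqrt\tau,\qquad a_{j+1}=a_j^{3/2},\qquad c_j=(a_j^2-a_{j+1}^2)^{1/2}.$$

Let $r$ be the first index with $a_r\le\varepsilon$, so that $r=O(\log\Lambda)$.

Identify $\xi\in(\mathbb R^m)^n$ with the path $Y_k=n^{-1/2}\sum_{i<k}\xi_i$. The letter $B$ denotes the path of a standard Gaussian vector. True noise on one block is thus $\sqrt\tau B$. For a given block, starting point and $\theta$, let $x_k(w)$ be the result of $k$ steps of (1) driven by the path $w$.

**Theorem 4.1 (Linear tests suffice):** Suppose Assumption 2.1 holds, $|b|\le K\Lambda$, and $L\ge L_0$. Let $Y^0,\dots,Y^{r-1}$ be the paths of any independent $\eta$-Gaussian vectors. For every block, starting point, $\theta$ and $k\le n$, and every 1-Lipschitz $f$ with $|f|\le1$,

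$$\Big|\mathbb Ef\Big(x_k\Big(\sum_{j<r}c_jY^j\Big)\Big)-\mathbb Ef\big(x_k(\sqrt\tau B)\big)\Big|\le C\Lambda\varepsilon,$$

where $C$ depends only on $d,m,q,K$.

The proof, in Appendix E, replaces Gaussian layers one at a time, largest first. When a layer of amplitude $a$ is replaced, the larger layers are frozen and the smaller ones are still Gaussian. The solver's response to the layer is linear up to a term of order $a^2$. The remaining Gaussian noise has amplitude about $a^{3/2}$, which dominates that term. We show that this gives an expansion converging to all orders, although the coefficients have only three derivatives. Its terms are combinations of linear tests.

**Lemma 4.2:** For small $\eta$ and $D\le1/\eta$, there is a generator of $\xi\in\mathbb R^D$ with $O(\log(1/\eta)\log\log(1/\eta))$ seed bits such that $\xi+\eta g$ is $\eta$-Gaussian, where $g$ is an independent standard Gaussian vector. Each coordinate is bounded by $\mathrm{polylog}(1/\eta)$. It is computable in $\mathrm{polylog}(1/\eta)$ time and in space linear in the seed length.

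The vector $g$ appears only in the analysis. Near-optimal generators for linear tests are due to Kothari and Meka (2015) and Gopalan et al. (2015). Appendix F proves the version above, since we need fast access to single coordinates.

**Algorithm 1** Layered Brownian Generator

> **Input:** seed, step index $i$.
> 1. Write $i=ln+i'$ with $0\le i'<n$.
> 2. Compute symbol $l$ of the INW generator with length $N$, width $\varepsilon^{-10d}$ and error $\varepsilon$.
> 3. Read this symbol as $r$ seeds for Lemma 4.2 with $D=nm$. They define $\xi^0,\dots,\xi^{r-1}$.
> 4. **Return** $\Delta w_i=n^{-1/2}\sum_{j<r}c_j\xi^j_{i'}$, computed to precision $\varepsilon^2$.

## 5. Latent SDE

The discretized variational free energy of a latent SDE (Li et al., 2019) has the form

$$\frac1{2L}\sum_{i<L}\mathbb E|u(i/L,X_i,\theta)|^2-\sum_{j=1}^M\mathbb E\log p_\theta(y_j\mid X_{k_j}).$$

Each term involves the state at one time. Suppose the posterior SDE satisfies Assumption 2.1 and the integrands are uniformly bounded in $C^2$. By Theorem 3.1, Algorithm 1 changes this objective, and the mean of its termwise clipped gradient, by $O((M+1)L^{-q})$. The same generator serves every such model, so it need not change during training.

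## Appendix A. Asymptotic Complexity Comparison

Table 1: Bits needed to replay the noise of $L$ steps at error $L^{-q}$.

| Method | Bits | Scope of the guarantee |
|---|---|---|
| Stored increments | $O(qmL\log L)$ | Lipschitz coefficients |
| Brownian tree (Li et al., 2019) | one key | Generator treated as random |
| Nisan (1992), INW | $O(qd\log^2L)$ | Any solver with an $O(qd\log L)$-bit state |
| Algorithm 1 | $O(qd\log L\,(\log\log L)^2)$ | Assumption 2.1 |
| Lower bound | $qd\log_2L-O(d)$ | Already for Brownian motion |

## Appendix B. Additional Background

**Notation.** Constants $C,c>0$ may depend on $d,m,q,K$, and $L$ is large in terms of these. For a sequence in a normed space, put $\Delta y_i=y_{i+1}-y_i$ and

$$[y]=\max_{i<k}\frac{|y_k-y_i|}{((k-i)/n)^{1/2}}.$$

An index interval $I=[i,k)$ has length $|I|=(k-i)/n$. The set of *good* paths is $\mathcal G=\{Y:[Y]\le\Lambda\}$.

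If $P(\xi)=\int e^{\mathrm i\langle\kappa,\xi\rangle}\mu(d\kappa)$, its *Fourier norm* $\|P\|_F$ is the total variation of $\mu$. Replacing a standard Gaussian vector by an $\eta$-Gaussian one changes $\mathbb EP$ by at most $\eta\|P\|_F$.

**Lemma B.1:** The path $Y$ of an $\eta$-Gaussian vector satisfies $\mathbb P(Y\notin\mathcal G)\le\varepsilon^{-3}\eta$ and $\mathbb E[|Y_n|^2;Y\in\mathcal G]\le2m$.

*Proof.* Each of the at most $mn^2$ normalized coordinate increments is a unit linear form $\lambda$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The function $\psi(\sqrt m\lambda/\Lambda)$ has Fourier norm at most $C$, so

$$\mathbb P(|\lambda|>\Lambda/\sqrt m)\le C\eta+2e^{-\Lambda^2/8m}.$$

A union bound gives the first claim. For the second, test against $\lambda^2\psi(\lambda/2\Lambda)$, whose Fourier norm is at most $C\Lambda^2$. ∎

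The next lemma is Young's estimate at the critical exponent, where it loses a logarithm.

**Lemma B.2:** For sequences $x,y$ in a normed algebra and $I=[i,k)$,

$$\Big|\sum_{l\in I}(y_l-y_i)\Delta x_l\Big|\le\Lambda[y][x]\,|I|.$$

*Proof.* Split $I$ at a middle index $j$. The sum equals the corresponding sums for the two halves plus $(y_j-y_i)(x_k-x_j)$, and this term is at most $[y][x]|I|$. Iterate through at most $\log_2n\le\Lambda$ levels. ∎

Under the hypotheses of Theorem 4.1, write a block of (1) as

$$x_{i+1}=x_i+V(t_i,x_i)\Delta\chi_i,\qquad V=(b/\Lambda,\sigma),\qquad \chi_i=(\Lambda\tau i/n,\ w_i).$$

Here $V$ is bounded in $C^3$. Put $\alpha=4\sqrt\tau\Lambda$, and call $w$ *admissible* if $[w]\le\alpha$. Note that $\Lambda\alpha\to0$.

**Lemma B.3:** Let $w,w'$ be admissible, and let $J_i=\partial x_i/\partial x_0$, where the state may be augmented by $\theta$. Then

$$[x]+[J]\le C\alpha,\qquad |J_n-I-\nabla\sigma(t_0,x_0)w_n|\le C\tau\Lambda^3,\qquad \max_k|x_k(w)-x_k(w')|\le C[w-w'].$$

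*Proof.* We have $[\chi]\le2\alpha$. Suppose $[x]\le C_1\alpha$ on indices below $k$. Lemma B.2 gives, for $I=[i,k)$,

$$|x_k-x_i|\le\big(C+C\Lambda(C_1\alpha+\tau)\big)\,2\alpha|I|^{1/2}.$$

This closes the induction for a suitable $C_1$, because $\Lambda\alpha\to0$.

The same induction applies to $\Delta J_i=(\nabla V(t_i,x_i)\Delta\chi_i)J_i$. It also shows that $|J_i-I|\le C\alpha$. Lemma B.2 on the whole block then gives the expansion of $J_n$.

Finally, the derivative of $x_k$ with respect to the driver, in direction $v$, is

$$J_k\sum_{i<k}J_{i+1}^{-1}\sigma(t_i,x_i)\Delta v_i.$$

By Lemma B.2 this is at most $C[v]$. Integrate along the segment from $w$ to $w'$, which is admissible throughout. ∎

## Appendix C. Related Work

**Seeded Brownian motion.** Kidger et al. (2021) and Jelinčič et al. (2024) improve the Brownian tree in speed and in the integrals it returns. As in Li et al. (2019), split seeds are treated as independent. Proposition 3.2 does not conflict with the computational security of such generators, since its test function need not be efficiently computable.

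**Cubature and quasi-Monte Carlo.** Iterated cubature on Wiener space (Lyons and Victoir, 2004) uses a number of paths exponential in the number of steps. Recombination (Litterer and Lyons, 2012) reduces this number using the equation being solved. Koepernik et al. (2026) construct formulae of high degree, and Ouyang et al. (2026) analyze randomly shifted lattice rules for constant diffusion. Enumerating our seeds gives one equal-weight rule with $L^{O(qd(\log\log L)^2)}$ paths for the whole class in Assumption 2.1.

**Sources of the techniques.** Summing independent generators for linear tests in order to fool nonlinear ones goes back to Bogdanov and Viola (2010). Gaussian hybrid arguments with geometrically decreasing weights appear in Kane (2014). The use of leftover true noise for smoothing follows Haramaty et al. (2018) and Forbes and Kelley (2018). Appendix F adapts iterated hashing and low-variance product estimates from Gopalan et al. (2012, 2015).

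On the analytic side, Lemma B.3 follows the discrete method of Davie (2008). Lemma E.1 is a dyadic form of the parametrix method; see Konakov and Mammen (2000) for Markov chains. The main new ingredient is Proposition E.2. It allows amplitudes to fall from $a$ to $a^{3/2}$, so that only $O(\log\log L)$ layers are needed.

## Appendix D. Discussion

For the equations considered here, a provably valid source of noise takes only slightly more memory than the state. The result is asymptotic. The threshold $L_0$ and the polylogarithmic exponents are very large, and we make no claim of practical efficiency.

The guarantees concern fixed steps, the state at one time, and the mean of a clipped gradient. They do not cover the full law of the gradient or adaptive solvers. Ellipticity is essential to Lemma E.1. We do not know whether it, or the factor $(\log\log L)^2$, can be removed.

## Appendix E. Proof of Theorem 4.1

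### E.1. Gaussian Kernels with Coefficients in a Banach Algebra

Let $\mathfrak B$ be a commutative complex Banach algebra with $\|1\|=1$. For $i<n$, let $\Sigma_i$ be real symmetric matrices with $cI/n\preceq\Sigma_i\preceq CI/n$. Let $\beta_i(u)$ and $\Theta_i(u)$ be $C^1$ functions of $u\in\mathbb R^d$, whose values are vectors and symmetric matrices over $\mathfrak B$. A subscript $I$ on $\Sigma$, $\beta$ or $\Theta$ denotes the sum over $i\in I$. Assume that for every dyadic $I$ and all $u$,

$$\|\beta_I\|+\|\nabla\beta_I\|\le\delta|I|^{1/2},\qquad \|\Theta_I\|+\|\nabla\Theta_I\|\le\delta|I|. \tag{2}$$

Let $g_I(u;\cdot)$ be the Gaussian density with mean $\beta_I(u)$ and covariance $\Sigma_I+\Theta_I(u)$. For small $\delta$ it is defined by power series about mean 0 and covariance $\Sigma_I$. On bounded continuous $\mathfrak B$-valued functions, put

$$F_Iv(u)=\int g_I(u;x)\,v(u+x)\,dx,\qquad Q_{[i,k)}=F_{\{i\}}F_{\{i+1\}}\cdots F_{\{k-1\}}.$$

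Thus $Q$ is the transition operator of a chain with Gaussian steps. The operator $F_I$ freezes its coefficients at the starting point.

**Lemma E.1:** If (2) holds with $\delta\le c\Lambda^{-2}$ for a small enough $c$, then $\sup\|Q_{[0,k)}v\|\le e\sup\|v\|$ for every $k\le n$. The constant $c$ does not depend on $\mathfrak B$.

*Proof.* Let $|v|_0$ be the supremum norm and $|v|_1$ the Lipschitz seminorm. For $i,j\in\{0,1\}$, let $\|T\|_{ij}$ be the least constant with $|Tv|_j\le\|T\|_{ij}|v|_i$.

*Frozen kernels.* Let $h=|I|$ and $\phi_h(x)=h^{-d/2}e^{-c|x|^2/h}$. Let $g_I^0$ be the $N(0,\Sigma_I)$ density. Differentiating the Gaussian formula and using (2) gives

$$\|g_I-g_I^0\|+\|\nabla_ug_I\|+\sqrt h\,\|\nabla_x\nabla_ug_I\|\le C\delta\phi_h,\qquad \sqrt h\,\|\nabla_xg_I\|\le C\phi_h.$$

Gaussian densities have integral one, and their parameters add under convolution. Both facts are power series identities, so they persist over $\mathfrak B$. It follows that

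$$\|F_I\|_{00},\ \|F_I\|_{11}\le1+C_1\delta,\qquad \|F_I\|_{01}\le C_1h^{-1/2}. \tag{3}$$

*The defect of one split.* Let $I',I''$ be the halves of $I$, and put $D_I=F_{I'}F_{I''}-F_I$. Its kernel is

$$d_I(u,u')=\int g_{I'}(u;x)\,\big[g_{I''}(u+x;u'-u-x)-g_{I''}(u;u'-u-x)\big]\,dx.$$

After decreasing the constant in $\phi_h$, the bounds above give

$$\|d_I\|\le C\delta\sqrt h\,\phi_h(u'-u),\qquad \|\nabla_ud_I\|\le C\delta\,\phi_h(u'-u).$$

Both $d_I$ and $\nabla_ud_I$ integrate to zero in $u'$, so we may subtract $v(u)$ from $v(u')$. Hence

$$\|D_I\|_{ij}\le C\delta\,h^{(1+i-j)/2}. \tag{4}$$

*Induction.* Call an operator attached to a dyadic interval of length $h$ *tame* if its 00 and 11 norms are at most $1+1/\Lambda$ and its 01 norm is at most $2C_1h^{-1/2}$. Every $F_I$ is tame.

Consider a product of tame operators on dyadic intervals of distinct lengths, with total length $l$. It has at most $\Lambda$ factors, one of which has length at least $l/2$. Its 00 and 11 norms are therefore at most $e$, and its 01 norm is at most $Cl^{-1/2}$.

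We show by induction on $|I|$ that $Q_I$ is tame. For a single step, $Q_I=F_I$. In general,

$$Q_I-F_I=D_I+(Q_{I'}-F_{I'})F_{I''}+Q_{I'}(Q_{I''}-F_{I''}).$$

Iterating gives $Q_I-F_I=\sum_JA_JD_JA'_J$, where $J$ ranges over the dyadic subintervals of $I$ with at least two steps. Here $A_J$ and $A'_J$ are products of the kind just described. They cover the parts of $I$ to the left and right of $J$.

Let these parts have lengths $l$ and $l'$, and let $h=|J|$. Each of $l,l'$ is either zero or at least $h$. If $l'>0$, let $A'_J$ map into the Lipschitz seminorm. If $l>0$, let $A_J$ act from the supremum norm. In all cases (4) gives

$$\|A_JD_JA'_J\|_{ij}\le C\delta\,h\,(l+h)^{-j/2}(l'+h)^{-(1-i)/2}\le\frac{C\delta\,h}{\sqrt{(l+h)(l'+h)}}.$$

For a fixed $h$, the sum over $J$ is at most $C\delta$, by comparison with $\int_0^1(t(1-t))^{-1/2}dt$. Summing over the at most $\Lambda$ values of $h$ gives $\|Q_I-F_I\|_{ij}\le C\delta\Lambda$. By (3), $Q_I$ is tame.

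Finally, $[0,k)$ is a union of dyadic intervals of distinct lengths. ∎

### E.2. One Layer

**Proposition E.2:** Under the hypotheses of Theorem 4.1, fix a path $\omega$ with $[\omega]\le2\sqrt\tau\Lambda$. Let $0<a\le\sqrt\tau$ and $\sqrt a\le\rho\le1$. Let $f$ have an integrable Fourier transform and satisfy $|f|\le1$. Define

$$\Phi(Y)=\mathbb E_Bf\big(x_k(\omega+aY+a\rho B)\big).$$

Then there is a function $P$ with $\|P\|_F\le\varepsilon^{-9d}\|f\|_F$ and $|\Phi-P|\le C\varepsilon$ on $\mathcal G$.

*Proof.* **Step 1: linearization.** Let $z=x(\omega)$. Let $J_i$ and $\chi_i$ be the spatial Jacobians and the driver of this reference trajectory. Write the perturbed trajectory as $x_i=z_i+aJ_iy_i$. Substitution in the recursion gives exactly

$$y_{i+1}=y_i+R_i(y_i)\Delta\chi_i+(S_i+A_i(y_i))(\Delta Y_i+\rho\Delta B_i),$$

where, suppressing the time argument $t_i$,

$$S_i=J_{i+1}^{-1}\sigma(z_i),\qquad A_i(y)=J_{i+1}^{-1}\big[\sigma(z_i+aJ_iy)-\sigma(z_i)\big],$$

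$$R_i(y)=a^{-1}J_{i+1}^{-1}\big[V(z_i+aJ_iy)-V(z_i)-a\nabla V(z_i)J_iy\big].$$

If $Y,B\in\mathcal G$, Lemma B.3 gives $|y_i|\le C_2\Lambda$. Multiply $R_i$ and $A_i$ by a smooth cutoff that equals 1 on this ball and vanishes outside the ball of twice the radius. On $\mathcal G$, this changes $\Phi$ by at most $2\mathbb P(B\notin\mathcal G)\le2\varepsilon$.

Using the cut-off functions, put $H_i=S_iA_i^\top+A_iS_i^\top+A_iA_i^\top$ and $G_i=(R_i,A_i,H_i)$. Taylor's formula with integral remainder and Lemma B.3 give

$$\max_i\|G_i\|_{C^3}+[G]_{C^2}\le Ca\Lambda^2. \tag{5}$$

Here $[G]_{C^2}$ is the seminorm $[\cdot]$ of the $C^2$-valued sequence $(G_i)$.

Define the linear functionals $\ell_i(Y)=\sum_{l<i}S_l\Delta Y_l$. Lemma B.2 gives $[\ell]\le C\Lambda$ on $\mathcal G$. Write $y_i=\ell_i+\rho u_i$. Given $Y$, the sequence $u_i$ starts at zero and is a chain of the form in Section E.1, with

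$$\Sigma_i=\frac{S_iS_i^\top}{n},\qquad \Theta_i(u)=\frac{H_i(\ell_i+\rho u)}{n},\qquad \beta_i(u)=\frac{R_i(\ell_i+\rho u)\Delta\chi_i+A_i(\ell_i+\rho u)\Delta Y_i}{\rho}. \tag{6}$$

Ellipticity gives the required lower bound on $\Sigma_i$. The cut-off expectation is $Q_{[0,k)}v(0)$, where $v(u)=f(z_k+aJ_k(\ell_k+\rho u))$.

**Step 2: a complex parameter.** Take a Littlewood–Paley decomposition $G_i=\sum_{j\ge0}G_i^{(j)}$, where $G_i^{(j)}$ has frequencies at most $2^{j+1}$. By (5),

$$\max_i\|G_i^{(j)}\|_{C^2}+[G^{(j)}]_{C^1}\le Ca\Lambda^22^{-j}. \tag{7}$$

Put $\|G\|_*=\int(1+|\kappa|)^2|\hat G(\kappa)|\,d\kappa$. Since $G_i$ is supported in a ball of radius $C\Lambda$, (5) also gives

$$\max_i\|G_i^{(j)}\|_*+[G^{(j)}]_*\le Ca\Lambda^{d+2}2^{j(d+2)}. \tag{8}$$

Let $j_0=\lceil\log_2\Lambda\rceil$. In (6), replace $G_i$ by

$$G_i^\zeta=\sum_{j\ge0}\zeta^{j_0+j}G_i^{(j)},$$

and call the resulting value $\Phi(\zeta,Y)=Q_{[0,k)}v(0)$. At $\zeta=1$ this is the cut-off expectation. We bound it on two discs, in two different norms.

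**Step 3: a large disc.** Fix $Y\in\mathcal G$, take $\mathfrak B=\mathbb C$, and let $|\zeta|\le\sqrt2$. By (7), the functions $\gamma_i(u)=G_i^\zeta(\ell_i+\rho u)$ satisfy, for every $u$,

$$\max_i\big(\|\gamma_i\|+\|\nabla\gamma_i\|\big)+[\gamma]+[\nabla\gamma]\le Ca\Lambda^4. \tag{9}$$

We also have $[\chi]+[Y]\le C\Lambda$. Lemma B.2 therefore gives (2) with

$$\delta=C(a/\rho)\Lambda^6\le C\tau^{1/4}\Lambda^6\le C\Lambda^{-4}.$$

By Lemma E.1, $|\Phi(\zeta,Y)|\le e$.

**Step 4: a small disc.** Now let $\mathfrak B$ consist of the restrictions to $\mathcal G$ of functions of finite Fourier norm. Give it the quotient norm, which is the infimum of $\|P\|_F$ over all extensions $P$. This is a commutative Banach algebra, and evaluation at a point of $\mathcal G$ is a continuous homomorphism.

Let $\lambda$ be a real linear functional with $|\lambda|\le M$ on $\mathcal G$. Then

$$\|e^{\mathrm i\lambda}\|\le1,\qquad \|\lambda\|\le CM,\qquad \|e^{\mathrm i\lambda}-1\|\le CM.$$

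For the second bound, write $\lambda=M\psi(\lambda/M)$ on $\mathcal G$, where $\psi$ is smooth, compactly supported and equal to the identity on $[-1,1]$. For the third, use $e^{\mathrm i\lambda}-1=\mathrm i\lambda\int_0^1e^{\mathrm it\lambda}dt$.

In the norm of $\mathfrak B$ we therefore have $[Y]\le C\Lambda$ and $[e^{\mathrm i\langle\kappa,\ell\rangle}]\le C|\kappa|\Lambda$.

Let $|\zeta|\le2^{-d-3}$, so that $|\zeta|^{j_0}\le\Lambda^{-d}$. Fourier inversion and (8) show that (9) holds in $\mathfrak B$. Hence (2) holds with the same bound on $\delta$. Fourier inversion also gives $\|v(u)\|\le\|f\|_F$. By Lemma E.1,

$$\|\Phi(\zeta,\cdot)\|_{\mathfrak B}\le e\|f\|_F.$$

**Step 5: truncation.** In both settings, $\Phi$ is a finite iterated integral of kernels that are analytic in $\zeta$ and have Gaussian bounds. It is therefore analytic in $\zeta$. The Taylor coefficients $\Phi_j$ in the two settings agree under evaluation at $Y$. Cauchy's estimates give

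$$\sup_{\mathcal G}|\Phi_j|\le e\,2^{-j/2},\qquad \|\Phi_j\|_{\mathfrak B}\le e\,2^{(d+3)j}\|f\|_F.$$

Let $P$ be an extension of $\sum_{j\le3\Lambda}\Phi_j$ whose Fourier norm is at most twice the quotient norm. The omitted terms total at most $C\varepsilon$ on $\mathcal G$, and

$$\|P\|_F\le C\,2^{3(d+3)\Lambda}\|f\|_F\le\varepsilon^{-9d}\|f\|_F.\qquad∎$$

### E.3. Replacing the Layers

*Proof of Theorem 4.1.* Consider the drivers

$$w^j=\sum_{l<j}c_lY^l+a_jB,\qquad 0\le j\le r.$$

Since $\sum_lc_l\le2\sqrt\tau$, Lemma B.1 shows that each is admissible except with probability $\varepsilon$. For an admissible driver, the trajectory stays within distance 1 of its starting point.

Cut $f$ off outside a fixed ball around that point, and mollify it at scale $\varepsilon$. This changes each expectation by at most $C\varepsilon$. The new function satisfies $|f|\le1$ and $\|f\|_F\le C\varepsilon^{-d}$.

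To compare $w^j$ with $w^{j+1}$, condition on good $Y^0,\dots,Y^{j-1}$. Apply Proposition E.2 with

$$\omega=\sum_{l<j}c_lY^l,\qquad a=c_j,\qquad \rho=a_{j+1}/c_j.$$

Here $\sqrt{c_j}\le\sqrt{a_j}\le\rho\le1$. The two expectations are $\mathbb E\Phi(B')$ and $\mathbb E\Phi(Y^j)$, where $B'$ is a Gaussian path. Since $|P|\le\|P\|_F$ everywhere, they differ by at most

$$C\varepsilon+\eta\|P\|_F+2(1+\|P\|_F)\varepsilon^{-3}\eta\le C\varepsilon.$$

Sum over $j<r$ and return to the original $f$. By Lemma B.3, deleting the last term $a_rB$ costs at most $C\Lambda\varepsilon$. ∎

## Appendix F. Proof of Lemma 4.2

Notation in this appendix is local, and constants are absolute. Put $\Gamma=\lceil10\log(1/\eta)\rceil$, and pad $D$ to a power of two. We use three standard facts.

- A $k$-wise independent function from $[D]$ to a set of size $2^j\le D$ is given by a random polynomial over a finite field, with $O(k\log D)$ seed bits.
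- There is a generator of $M$ signs with $O(\log(M/\gamma))$ seed bits under which every nonempty parity has mean at most $\gamma$ in absolute value (Alon et al., 1992). Such a *$\gamma$-biased* string changes the mean of a function by at most $\gamma$ times its *Walsh norm*, the sum of the absolute values of its coefficients in the parity basis.
- A polynomial $P$ of degree at most two in independent signs satisfies $\|P\|_p\le p\|P\|_2$ for $p\ge2$ (Bonami's inequality).

### F.1. One Hashing Step

Suppose $\Gamma^{200}\le D\le e^\Gamma$. Put $D'=2^{\lceil(\log_2D)/2\rceil}$ and $p=200\lceil\Gamma/\log D'\rceil$, so that $p\le\Gamma$ for large $\Gamma$. Choose $h:[D]\to[D']$ and signs $(\omega_i)$ independently of each other, each $8p$-wise independent. Define

$$(Tv)_b=\sum_{h(i)=b}\omega_iv_i.$$

This takes $O(\Gamma)$ seed bits.

**Lemma F.1:**

(i) If $|v|\le1/\Gamma$, then $\big|\mathbb E\prod_b\cos(Tv)_b-\prod_i\cos v_i\big|\le e^{-\Gamma}$.

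(ii) For every $v$, with probability at least $1-e^{-\Gamma}$ we can write $Tv=v'+v''$ with $|v'|\le3|v|$ and $\|v''\|_1\le\Gamma|v|$.

*Proof.* Part (ii) is homogeneous in $v$, so assume $|v|\le1/\Gamma$ throughout. Put $\vartheta=D'^{-1/4}$. Call $i$ *heavy* if $v_i^2>\vartheta|v|^2$, and *light* otherwise. Let $S$ be the set of heavy indices that share a bucket with another heavy index. Let $\mu_b$ be the sum of $v_i^2$ over the light indices in bucket $b$.

*A typical hash.* If $|S|>2p$, then some $p$ colliding heavy pairs form a forest. This has probability at most $(\vartheta^{-2}/D')^p=D'^{-p/2}$.

Expanding the power, and separating new indices from repeated ones, gives

$$\mathbb E\mu_b^p\le\big((1/D'+p\vartheta)|v|^2\big)^p.$$

By Markov's inequality and a union bound, outside probability $e^{-2\Gamma}$ we have

$$|S|\le2p,\qquad \max_b\mu_b\le\sqrt\vartheta\,|v|^2.$$

Fix such an $h$, and fix the signs on $S$. The other signs remain $6p$-wise independent.

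*Small fluctuations.* Write $(Tv)_b=\pm(u_b+y_b)$ as follows. If bucket $b$ has exactly one heavy index, factor out its sign. In all cases, $u_b$ is the resulting heavy contribution and $y_b$ the light one. Then $u_b$ is deterministic, with $\sum_bu_b^2\le2p|v|^2\le2/\Gamma$. Put

$$P_0=\sum_b(y_b^2-\mu_b),\qquad P_1=\sum_by_b\tan u_b,\qquad P_2=\sum_b(y_b^2-\mu_b)\sec^2u_b.$$

These three quantities and the $y_b$ are polynomials of degree at most two in the signs. Their $L^2$ norms are at most $C\vartheta^{1/4}$, and that of $P_0$ is at most $C\vartheta^{1/4}|v|^2$.

Let $M_0$ be the largest of their absolute values, and put $M=M_0(1+M_0)$. Their moments up to order $2p$ are the same as for independent signs. Bonami's inequality gives

$$\mathbb EM^p\le D'(Cp\,\vartheta^{1/4})^p. \tag{10}$$

It also gives $\mathbb P(|P_0|>|v|^2)\le e^{-2\Gamma}$. Off that event, $\sum_by_b^2\le2|v|^2$. Taking $v''$ to be the image of the restriction of $v$ to $S$ proves (ii).

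*Polynomial approximation.* For small $u$ and $y$,

$$\log\cos(u+y)=\log\cos u-y\tan u-\tfrac12y^2\sec^2u+\sum_{j\ge3}e_j(u)y^j,\qquad |e_j(u)|\le C^j.$$

Define

$$\varphi(\zeta)=\Big(\prod_b\cos(u_b)\,e^{-\mu_b\sec^2(u_b)/2}\Big)\exp\Big(-\zeta P_1-\tfrac\zeta2P_2+\sum_{j\ge3}\zeta^{j-2}\sum_be_j(u_b)y_b^j\Big).$$

We have $\sum_b|y_b|^j\le M_0^{j-2}(1+M_0)$. Hence $\varphi$ is analytic and bounded by $C$ on $|\zeta|\le c/M$. Its Taylor coefficient $\varphi_j$ is bounded by $C(M/c)^j$, and is a polynomial of degree at most $6j$ in the signs.

If $M\le c/2$, then $\varphi(1)=\prod_b\cos(Tv)_b$, and so

$$\Big|\prod_b\cos(Tv)_b-\sum_{j<p}\varphi_j\Big|\le(CM)^p.$$

If $M>c/2$, the same inequality follows by bounding each term separately.

By (10) and $D'\ge\Gamma^{100}$, the right side has mean at most $e^{-2\Gamma}$. This holds both for our signs and for independent signs, and the polynomial has the same mean in both cases. Now average over the signs on $S$. With independent signs, the product has mean $\prod_i\cos v_i$. This proves (i). ∎

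### F.2. From Signs to Gaussians

*Signs.* Apply independent hashing steps $T_0,\dots,T_{J-1}$ until the dimension is below $\Gamma^{200}$. This takes $J\le\log_2\Gamma+O(1)$ steps. Let $s^*$ be an $e^{-\Gamma}$-biased sign vector in the final dimension, and put

$$s=T_0^\top\cdots T_{J-1}^\top s^*.$$

Let $|v|\le\Gamma^{-110}$. Each $T_j$ is a contraction in $\ell^1$. Apply Lemma F.1(ii) repeatedly to the part $v'$. Outside probability $Je^{-\Gamma}$, all successive images of $v$ then have norm at most $2\Gamma3^J|v|\le2\Gamma^3|v|$.

On this event, part (i) applies at every step, and the final image $v^*$ satisfies $\|v^*\|_1\le1$. The Walsh norm of $e^{\mathrm i\langle v^*,\cdot\rangle}$ is at most $e^{\|v^*\|_1}$. Consequently

$$\Big|\mathbb Ee^{\mathrm i\langle v,s\rangle}-\prod_i\cos v_i\Big|\le C\Gamma e^{-\Gamma}.$$

*Magnitudes.* Discretize the quantile function of $|N(0,1)|$. This gives a nondecreasing function $\varrho$ of an $O(\Gamma)$-bit integer, with $0\le\varrho\le\Gamma$. For uniform input, its value can be coupled with $|N(0,1)|$ to within $e^{-3\Gamma}$ in $L^1$.

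A threshold set of integers is a disjoint union of $O(\Gamma)$ subcubes, so $\varrho$ has Walsh norm at most $C\Gamma^2$. Read the bits of $U_1,\dots,U_D$ from one $e^{-\Gamma}$-biased string independent of $s$, and put $Z_i=\varrho(U_i)s_i$.

For $|\kappa|\le\Gamma^{-111}$, the function $\prod_i\cos(\kappa_i\varrho(U_i))$ has Walsh norm at most $\prod_i\cosh(C\Gamma^2\kappa_i)\le2$. Averaging first over $s$ and then over $U$ gives

$$\big|\mathbb Ee^{\mathrm i\langle\kappa,Z\rangle}-e^{-|\kappa|^2/2}\big|\le C\Gamma e^{-\Gamma}.$$

*Large frequencies.* Let $Z'$ be the normalized sum of $\Gamma^{224}$ independent copies of $Z$. Its characteristic function has error at most $\Gamma^{226}e^{-\Gamma}$ for $|\kappa|\le\Gamma$. Using independent copies, put

$$\xi=\sum_{j=1}^\Gamma\sqrt3\,2^{-j}Z'_j.$$

If $|\kappa|\le\Gamma$, every factor of the characteristic function of $\xi$ is accurate, and the squared weights sum to $1-4^{-\Gamma}$. If $\Gamma<|\kappa|\le\eta^{-2}$, one factor is evaluated at a frequency of norm in $[\Gamma/2,\Gamma]$. That factor is at most $e^{-\Gamma^2/8}+\Gamma^{226}e^{-\Gamma}$. In both cases the error is at most $\eta/4$.

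*Recycling the seeds.* The vector $\xi$ is a sum of $\Gamma^{225}$ terms, each with $O(\Gamma\log\Gamma)$ seed bits. A branching program of width $e^{O(\Gamma)}$ tracks the phase $\langle\kappa,\xi\rangle$ modulo $2\pi$ to precision $e^{-\Gamma}$. By Theorem 2.2, all these seeds can be drawn from one seed of $O(\Gamma\log\Gamma)$ bits. Including arithmetic to $O(\Gamma)$ bits, the total error is at most $\eta/2$ for $|\kappa|\le\eta^{-2}$.

Adding $\eta g$ multiplies the characteristic function by $e^{-\eta^2|\kappa|^2/2}$. The error is then at most $\eta$ at every frequency.

One coordinate is evaluated by following its hash values in each of the $\Gamma^{225}$ terms. Field arithmetic and the INW generator use polynomial time and linear space. So does the quantile function, computed by bisection and Taylor series. ∎

## Appendix G. Proofs for Section 3

### G.1. Proof of Theorem 3.1

Each block uses $r=O(\log\Lambda)$ seeds of length $O(d\Lambda\log(d\Lambda))$. The outer INW generator adds $O(d\Lambda\log\Lambda)$ bits. Together with Lemma 4.2, this proves (i).

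For (ii) and (iii), first multiply $b$ by a smooth cutoff in $(x,\theta)/\Lambda$ that equals 1 for $|(x,\theta)|\le\Lambda$. The hypotheses of Theorem 4.1 then hold with a larger $K$. We remove the cutoff in Step 6.

Adding $\eta g$ to each $\xi^j$, and undoing the final rounding, changes a block driver by at most $\varepsilon$ in $[\cdot]$, outside probability $\varepsilon^2$. By Lemmas B.1 and B.3, a generated block is therefore admissible outside probability $\varepsilon$, and the conclusion of Theorem 4.1 holds for it.

In the analysis, replace inadmissible block drivers by zero. The event that some replacement occurs is recognized by a width-two program. It has probability at most $(N+1)\varepsilon$, for both independent and INW block seeds.

We use the standard moment bounds for the Gaussian Euler scheme and its first two derivatives in $(x,\theta)$. They follow from the Burkholder and Gronwall inequalities and are uniform in $L$.

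**Step 1: the Jacobian of one block.** Let $\Psi$ be a generated block map on the augmented state $(x,\theta)$, and put $E=\nabla\Psi-I$. Uniformly in the starting point,

$$|E|\le\tfrac12,\qquad \mathbb E|E|^2\le C\tau,\qquad |\mathbb EE|\le C\tau. \tag{11}$$

The first two bounds follow from Lemmas B.1 and B.3.

For the third, let $\Psi^0$ be the Gaussian block map, which satisfies $|\mathbb E\nabla\Psi^0-I|\le C\tau$. Put $e=\mathbb E\Psi-\mathbb E\Psi^0$. Applying Theorem 4.1 to the coordinates of the displacement, truncated to $[-1,1]$, gives $|e|\le C\Lambda\varepsilon$ everywhere. The truncation matters only for an inadmissible Gaussian driver, and that contribution is at most $C\varepsilon$ by Cauchy–Schwarz.

The second derivative of $\Psi$ is a sum of $n$ bounded terms, so $|\nabla^2e|\le CL$. Interpolation gives $|\nabla e|\le C\sqrt{L\Lambda\varepsilon}\le\tau$. This proves (11).

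Let $A$ be either $\nabla\Psi$ or $(\nabla\Psi)^{-\top}$. A second-order Taylor expansion and (11) give, for each fixed $p\ge2$,

$$\mathbb E|Av|^p\le(1+C_p\tau)|v|^p.$$

With independent block seeds, a product of consecutive matrices of either type, evaluated at adapted points, therefore has bounded $p$th moment. Taking $p=2q+17$, its norm exceeds $L/2$ with probability at most $\varepsilon$.

**Step 2: stability under the INW generator.** Let $\tilde x$ be the trajectory obtained by rounding the state to $\varepsilon\mathbb Z^d$ after each block. Let $A_{i,j}$ be the product over blocks $i,\dots,j-1$ of matrices of one of the two types, evaluated along $\tilde x$.

For each type, starting block and basis vector, consider the following branching program. It tracks $\tilde x$ and propagates the basis vector, rounding it to precision $\varepsilon$ after each block. It accepts if the norm ever exceeds $L$. Its width is at most $\varepsilon^{-10d}$.

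The tracked vector at block boundary $j$ is

$$A_{i,j}v+\sum_{l>i}A_{l,j}e_l,\qquad |e_l|\le C\varepsilon, \tag{12}$$

where $v$ is the basis vector. By Step 1, the acceptance probability is at most $CN\varepsilon$ with independent seeds. By Theorem 2.2, the same bound holds with INW seeds.

If no program accepts, (12) and induction on $j-i$ give $|A_{i,j}|\le CL$. Within a block, Jacobians and their inverses are bounded by Lemma B.3.

Under either distribution of seeds, there is thus an event $\mathcal E$ of probability at least $1-L\varepsilon$ on which two things hold. No block driver was replaced, and every product of consecutive one-step Jacobians along $\tilde x$ has norm at most $CL$, as does its inverse.

**Step 3: shadowing.** Work on $\mathcal E$, and let $\varepsilon\le\nu\le L^{-7}$. Suppose $x'$ satisfies the augmented recursion (1) with error $O(\nu)$ per step, and is within $O(\nu)$ of $\tilde x$ at the initial or final time. The difference $d_i=x'_i-\tilde x_i$ satisfies

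$$d_{i+1}=M_id_i+O(\nu+|d_i|^2),$$

where $M_i$ is the one-step Jacobian along $\tilde x$. Each step differs from the identity by a $\frac12$-Lipschitz map, so consecutive $|d_i|$ agree up to a factor 2 and $O(\nu)$.

Variation of constants and induction from the given end yield

$$\max_i|d_i|\le CL^2\nu.$$

A telescoping sum, again with induction on the length, shows that Jacobian products along $x'$ and $\tilde x$ differ by at most $CL^5\nu$.

**Step 4: values.** By Step 3, replacing the exact trajectory by $\tilde x$ changes the expectation of $f$ at step $k$ by at most $CL^2\varepsilon$, under either distribution of seeds. A program of the permitted width computes $f(\tilde x_k)$ to precision $\varepsilon$. Applying Theorem 2.2 to its level sets, we may pass to independent block seeds at a further cost of $C\varepsilon$.

Now replace the blocks by Gaussian ones, from last to first. At each replacement, the test function is the expectation of $f$ under a Gaussian continuation. It is bounded by 1 and $C$-Lipschitz. By Theorem 4.1, the total cost is at most $CN\Lambda\varepsilon$. Thus, for the cut-off equation and every fixed $\theta$,

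$$|\mathbb Ef(\hat X_k)-\mathbb Ef(X_k)|\le L^3\varepsilon. \tag{13}$$

**Step 5: gradients.** Put $\nu=\sqrt\varepsilon$, and consider the difference quotient of $f(\hat X_k,\theta)$ between $\theta=0$ and $\theta=\nu$.

On $\mathcal E$, Step 3 applies to every parameter value in $[0,\nu]$. The pathwise derivative at 0 is then at most $CL$, so it is not clipped. It differs from the quotient by at most $CL^5\nu$. Off $\mathcal E$, the clipped derivative and the quotient differ by at most $L^2+2/\nu$.

By (13), the mean quotient is within $CL^3\varepsilon/\nu$ of its Gaussian counterpart. That counterpart is within $C\nu$ of $\frac d{d\theta}\mathbb Ef(X_k,\theta)$. The total error is at most

$$CL^5\sqrt\varepsilon=CL^{-q-3}.$$

**Step 6: removing the cutoff.** Since $\sigma$ is bounded, the martingale part of the Gaussian scheme is sub-Gaussian. Gronwall's inequality gives

$$\mathbb P\big(\max_k|X_k|>\Lambda/2\big)\le Ce^{-c\Lambda^2}.$$

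Apply (13) to $\min\{1,(|x|-\Lambda/2)_+\}$ and sum over $k$. The generated trajectory leaves the ball of radius $\Lambda/2+1$ with probability at most $2L^4\varepsilon$.

Inside that ball, the cutoff changes neither the trajectory nor its derivative. Removing it therefore changes the generated expectations by at most $CL^6\varepsilon$. It changes the Gaussian ones by at most $C\varepsilon$, by Cauchy–Schwarz. Both total errors are below $L^{-q}$ for large $L$. ∎

### G.2. Proof of Proposition 3.2

With $s$ seed bits, $\hat X_L$ takes values in a set $S$ of at most $2^s$ points. Let $f(x)=\min\{1,\mathrm{dist}(x,S)\}$, so that $\mathbb Ef(\hat X_L)=0$.

The variable $X_L$ is standard Gaussian, and a ball of radius $\rho$ has Gaussian measure at most $\rho^d$. Take $\rho=4L^{-q}$. If $2^s\rho^d\le\frac12$, then $\mathbb Ef(X_L)\ge2L^{-q}$, contradicting (ii). Hence $2^s\rho^d>\frac12$, which is the claim. ∎

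### G.3. Proof of Corollary 3.3

Use saturating fixed-point arithmetic with error $O(\varepsilon)$ per step. Run (1) forward and keep only the final state.

In the backward sweep, regenerate $\Delta w_i$ by Algorithm 1, and recover the preceding state by fixed-point iteration. Every generated increment is at most $L^{-1/2}\mathrm{polylog}\,L$. The iteration therefore has contraction factor at most $L^{-1/3}$, and $O(q)$ iterations reach accuracy $\varepsilon$. Update the adjoint and the parameter gradient by vector-Jacobian products, and clip the output.

Fix a parameter coordinate. Work on the intersection of $\mathcal E$ with the event that the trajectory stays in the ball of Step 6. Step 3 places the computed final state within $CL^2\varepsilon$ of $\tilde x_L$. Apply Step 3 again from the final time, with $\nu=L^2\varepsilon$. The computed gradient is then within $CL^7\varepsilon$ of the exact pathwise derivative. This bound includes the rounding errors of the adjoint, each of which is amplified by at most $CL$.

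The complementary event has probability at most $CL^4\varepsilon$, and contributes at most $CL^6\varepsilon$ after clipping. Theorem 3.1(iii) gives the bias bound, and Theorem 3.1(i) gives the memory bound. ∎
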